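# Products of kernel interpolation operators: a density theorem and converse representer theorems for continuous strict kernels in dimension at least three and for two planar classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditionally positive definite kernel $K$ with finite-dimensional null space $\mathcal P$ defines a semi-Hilbert space of functions. Every interpolation operator attached to $K$ reproduces $\mathcal P$ and does not increase the semi-norm. We prove that every continuous linear operator with these two properties is a strong limit of finite products of interpolation operators. This holds for all continuous, strictly conditionally positive definite kernels, with a null space of continuous functions, on connected manifolds of dimension at least three. In dimension two we prove it for such kernels when $K$ and $\mathcal P$ are $C^1$ on a connected open set, and for radial kernels with a spectral density on the whole plane. The statement fails for piecewise linear interpolation on the line.

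Under the same hypotheses we deduce three converses of the representer theorem that involve point evaluations only. Apart from subsets of $\mathcal P$ and the whole space, the closed sets preserved by interpolation are the balls of the semi-norm. On kernel expansions, this semi-norm is the only one with null space $\mathcal P$, up to a factor, that the interpolants minimize. A nonnegative, lower semicontinuous, $\mathcal P$-invariant penalty obeys the representer theorem, for one or several outputs, exactly when it is a nondecreasing function of the Gram matrix.

**Key-words:** conditionally positive definite kernel, native space, interpolation, kriging, representer theorem, products of projections.

## 1 Introduction

Spline interpolation, kriging and regularized regression all rest on one geometric fact. For positive definite kernels it comes from the work of Aronszajn [3] and of Kimeldorf and Wahba [9]. Auffray and Barbillon [4] established it for kernels that are conditionally positive definite with respect to an arbitrary finite-dimensional space $\mathcal P$. We recall their result, in notation explained in Section 2.

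**Theorem 1.1 ([4]).** *A $\mathcal P$-conditionally positive definite kernel $K$ has a reproducing kernel semi-Hilbert space (R.K.S.H.S) $\mathcal H_{K,\mathcal P}$, whose semi-norm $|\cdot|$ has null space $\mathcal P$. For a finite $\mathcal P$-unisolvent set $X$, the kernel interpolant $S_Xf\in\mathcal P+\mathcal F_{K,\mathcal P}(X)$ has the least semi-norm among all interpolants of $f$ on $X$. Solutions of least squares regression on $X$ penalized by $|f|^2$ also lie in $\mathcal P+\mathcal F_{K,\mathcal P}(X)$.*

This leaves open whether the semi-norm is the only quantity with these properties. Could the same interpolants be optimal in a different Banach space? Could they preserve a sign or a shape constraint? Could another penalty lead to the same finite expansions?

On the line the three answers can be yes. The kernel $-|x-y|$ gives piecewise linear interpolation, which preserves monotonicity and minimizes $\int|f'|^r$ for every $r\ge1$. Song, Zhang and Hickernell [15] obtained representer theorems with an $\ell^1$ norm for the exponential and Brownian bridge kernels in one variable.

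Converses of the representer theorem were proved by Argyriou, Micchelli and Pontil [2] for differentiable vector and matrix penalties, by Dinuzzo and Schölkopf [5] for lower semicontinuous penalties, and by Schlegel [14] in Banach spaces. These authors assume the representer property for observations given by *arbitrary* continuous linear functionals. Every finite-rank orthogonal projection is then available in the Hilbert case. Scattered data supply only point evaluations, and the examples above show that this restriction can change the answer.

We answer the three questions together by determining the closure of the semigroup generated by the operators $S_X$. Theorem 4.1 states that it consists of *all* continuous linear operators that fix $\mathcal P$ pointwise and do not increase the semi-norm. The kernel is assumed continuous and strictly conditionally positive definite, and one of the following must hold:

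* the domain is a connected manifold of dimension at least three, with no further condition on the kernel;
* the domain is a connected open subset of $\mathbb R^2$, and $K$ and $\mathcal P$ are $C^1$;
* the domain is $\mathbb R^2$, and $K$ is radial with a spectral density.

In these cases, re-interpolating a function $f\notin\mathcal P$ on well-chosen successive designs brings it as close as we wish to $-f$, or to any function whose semi-norm is at most $|f|$. For radial kernels with a spectral density on $\mathbb R^d$, the theorem thus holds for the whole class exactly when $d\ge2$. We do not settle the case of a general continuous kernel in dimension two.

Products of orthogonal projections have been studied since Amemiya and Ando [1], and Kopecká and Paszkiewicz [10] showed that three projections can produce norm divergence. There the subspaces are built for the purpose. Here they are imposed by the kernel. The main difficulty is that a merely continuous kernel gives no usable estimate for moving a single node. We move entire zero sets of kernel expansions instead, and recover one derivative from the smoothing of the Radon transform in $\mathbb R^3$.

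Section 2 fixes the notation. Section 3 reduces the problem to changing the sign of one vector. Section 4 states and proves the density theorem. Sections 5 and 6 apply it to interpolation and to regularized regression.

## 2 First definitions and notation

Throughout the paper:

* $E$ is a connected, second countable topological manifold of dimension $d\ge2$, possibly with boundary. Removing finitely many points leaves it connected.
* $\mathcal P$ is a finite-dimensional space of continuous real functions on $E$, possibly $\{0\}$.
* $\mathcal M_{\mathcal P}$ is the space of finitely supported measures that vanish on $\mathcal P$.
* $K$ is a continuous symmetric real kernel which is **strict**: $\iint K\,d\mu\,d\mu>0$ for all nonzero $\mu\in\mathcal M_{\mathcal P}$. This is condition (4.3) of [4].

A **design** is a finite $\mathcal P$-unisolvent set. We write $\mathcal F_{K,\mathcal P}(X)$ for the space of functions $\int K(x,\cdot)\,d\mu(x)$ with $\mu\in\mathcal M_{\mathcal P}$ carried by $X$, and $\mathcal F_{K,\mathcal P}=\mathcal F_{K,\mathcal P}(E)$. For any function $f$ and any design $X$, $S_Xf$ is the unique element of $\mathcal P+\mathcal F_{K,\mathcal P}(X)$ equal to $f$ on $X$.

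### 2.1 The semi-Hilbert space

Let $\Xi=\{\xi_1,\dots,\xi_n\}$ be a minimal design and $(h_j)$ the associated Lagrange basis of $\mathcal P$. For a function $f$ and a measure $\nu$, put
$$\pi^\Xi f=\sum_jf(\xi_j)h_j,\qquad \nu^\Xi=\nu-\sum_j\nu(h_j)\delta_{\xi_j}.$$
By [4, Proposition 4.2], $\mathcal H_{K,\mathcal P}=\mathcal P\oplus H$, where $H$ is the Hilbert space of the functions that vanish on $\Xi$. Its reproducing kernel is $K^\Xi(x,y)=\iint K\,d\delta_x^\Xi\,d\delta_y^\Xi$.

We give $\mathcal H_{K,\mathcal P}$ the norm $(|f|^2+\sum_jf(\xi_j)^2)^{1/2}$. The resulting topology does not depend on $\Xi$, and convergence in it implies locally uniform convergence.

Set $\Phi(x)=K^\Xi(x,\cdot)$. The map $\Phi:E\to H$ is continuous, so $H$ is separable. By strictness the vectors $\Phi(x)$, $x\notin\Xi$, are linearly independent.

For any $A\subset E$, let $H_A$ be the closed span of $\Phi(A)$, let $\Pi_A$ be the orthogonal projection onto it, and let $Q_A=\mathrm{Id}-\Pi_A$. By [4, Proposition 5.2],
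$$S_Xf=\pi^\Xi f+\Pi_X(f-\pi^\Xi f)\qquad\text{when }X\supset\Xi. \tag{2.1}$$

### 2.2 Attainable maps

For a finite set $Y\supset\Xi$, let $\mathcal S_Y$ be the strong closure of the set of finite products of the $\Pi_X$, with $X\supset Y$ finite. On the contractions of $H$ the strong topology is metrizable and multiplication is continuous. Hence $\mathcal S_Y$ is a semigroup of contractions. Its elements fix $H_Y$ pointwise and preserve $H_Y^\perp$. By separability it contains $\Pi_A$ for every set $A\supset Y$.

**Definition 2.1.** A linear map from a closed subspace $N\subset H$ into $H$ is **$Y$-attainable** if it is the pointwise limit on $N$ of a sequence in $\mathcal S_Y$.

Compositions and pointwise limits of $Y$-attainable maps are $Y$-attainable.

### 2.3 Radial kernels

**Definition 2.2.** Let $E=\mathbb R^d$, and let $\mathcal P$ be the polynomials of degree less than $m$, where $m\ge0$. We say that $K$ is **radial with a spectral density** if $K(x,y)$ depends only on $|x-y|$ and
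$$\iint K\,d\mu\,d\mu=\int|\hat\mu(\omega)|^2\chi(\omega)\,d\omega\qquad(\mu\in\mathcal M_{\mathcal P}).$$
Here $\chi\ge0$ is radial, is not almost everywhere zero, and satisfies $\int\min(1,|\omega|^{2m})\chi(\omega)\,d\omega<\infty$.

Such a kernel is strict because $\hat\mu$ is entire. The class contains the thin-plate splines, the multiquadrics, the Gaussian, Matérn and Wendland kernels, and $-|x-y|^\alpha$ for $0<\alpha<2$; see [16].

## 3 Reduction to a change of sign

### 3.1 From reflections to all contractions

**Definition 3.1.** Let $Y\supset\Xi$ be finite and $x\notin Y$. The pair $(Y,x)$ is **reversible** if there are $T_k\in\mathcal S_Y$ with $T_kQ_Y\Phi(x)\to-Q_Y\Phi(x)$.

We need an elementary fact about reflection groups, close to those in [6]. Let $\Gamma$ be a closed subgroup of the orthogonal group of a Euclidean space. Write $R_v$ for the reflection along $v\ne0$. Call a subspace $W$ **full** if $R_v\in\Gamma$ for all nonzero $v\in W$.

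**Lemma 3.1.** *Let $W$ be full with $\dim W\ge2$. If $R_v\in\Gamma$ and $v$ is not orthogonal to $W$, then $W+\mathbb Rv$ is full.*

**Proof.** Assume $v\notin W$. Then $W$ and $R_vW$ are distinct full hyperplanes of $V=W+\mathbb Rv$, and they share a unit vector $w$. Consider the orbit of $w$ under the compact group generated by the reflections along their vectors.

This orbit contains the unit sphere of $R_vW$ and is invariant under $O(W)$. It therefore contains a band around the equator $W$ in the unit sphere of $V$. An orbit with an interior point is open, and this one is also closed. So it is the whole sphere, and conjugating $R_w$ gives the result. ∎

**Proposition 3.1.** *If every pair $(Y,x)$ is reversible, then $\mathcal S_\Xi$ contains every linear contraction of $H$.*

**Proof.** For finite $X\supset\Xi$, let $\Gamma_X$ be the set of $\Xi$-attainable orthogonal maps of $H_X$. It is a closed subsemigroup of a compact group, hence a group. For $x\in X\setminus\Xi$, put $v_x=Q_{X\setminus\{x\}}\Phi(x)$. Up to scaling, the $v_x$ form the basis of $H_X$ dual to the $\Phi(x)$. Reversibility gives $R_{v_x}\in\Gamma_X$.

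We claim that every finite set lies in some $X$ with $\Gamma_X=O(H_X)$. Join two points of $E\setminus\Xi$ when $K^\Xi(x,y)\ne0$. The components of this graph are open, so there is only one. We can therefore enlarge the given set to a finite $X_0\supsetneq\Xi$ such that the graph on $X_0\setminus\Xi$ is connected.

Pick $x\in X_0\setminus\Xi$, and let $X=X_0\cup\{x'\}$ with $x'$ close to $x$. The graph stays connected. The angle between $Q_{X_0\setminus\{x\}}\Phi(x)$ and $Q_{X_0\setminus\{x\}}\Phi(x')$ is continuous in $x'$, and near $x$ it vanishes only at $x'=x$. Choose $x'$ so that this angle is an irrational multiple of $\pi$. In the plane spanned by $v_x$ and $v_{x'}$, the two projected vectors span the mirrors of $R_{v_{x'}}$ and $R_{v_x}$. Hence this plane is full.

Lemma 3.1 enlarges the plane to a full subspace $W$ such that each $v_y$ lies in $W$ or in $W^\perp$. The dual basis $(\Phi(y))$ splits in the same way. Since the graph is connected, $W=H_X$. This proves the claim.

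Now let $L$ be a contraction and $X\supset\Xi$ a finite set. Choose $X'\supset X$ with $\Gamma_{X'}=O(H_{X'})$ and $\dim H_{X'}\ge2\dim H_X$. The contraction $\Pi_XL|_{H_X}$ has an orthogonal dilation $U\in O(H_{X'})$. Thus $\Pi_XL\Pi_X=\Pi_XU\Pi_X\in\mathcal S_\Xi$. These operators converge strongly to $L$ as $X$ increases to a dense set. ∎

### 3.2 A criterion for reversibility

Fix a pair $(Y,x_0)$. Put $\widetilde H=H_Y^\perp$ and $\Psi=Q_Y\Phi$, and let $\widetilde H_A$ be the closed span of $\Psi(A)$. The vectors $\Psi(x)$, $x\notin Y$, are linearly independent.

Let $\mathcal C$ be the closed convex hull of $\{T\Psi(x_0):T\in\mathcal S_Y\}$. On $\widetilde H$ define
$$F(f)=\tfrac12\operatorname{dist}(f,\mathcal C)^2,\qquad G=\nabla F=\mathrm{Id}-\operatorname{proj}_{\mathcal C}.$$
The nonlinear map $G$ is 1-Lipschitz. Expressing the invariance of a convex set through its metric projection is an idea familiar from semigroup theory [13].

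**Proposition 3.2.**

1. *$F(Tf)\le F(f)$ for all $T\in\mathcal S_Y$.*
2. *$G(\widetilde H_A)\subset\widetilde H_A$ for every $A\subset E$.*
3. *Suppose that there are points $z\notin Y$ arbitrarily close to $x_0$ with the following property: for some $z'\notin Y\cup\{z\}$, $G$ preserves every line through $0$ in $\widetilde H_{\{z,z'\}}$. Then $(Y,x_0)$ is reversible.*

**Proof.** The first point holds because $T$ is a contraction and $T\mathcal C\subset\mathcal C$.

On $\widetilde H$, the operator $\Pi_{A\cup Y}$ is the projection onto $\widetilde H_A$. If $f\in\widetilde H_A$, then $\Pi_{A\cup Y}\operatorname{proj}_{\mathcal C}f$ lies in $\mathcal C$ and is at least as close to $f$ as $\operatorname{proj}_{\mathcal C}f$. The two points coincide, which gives the second point.

Under the hypothesis of the third point, $F$ is constant on the circles centred at $0$ in $\widetilde H_{\{z,z'\}}$. So $F(-\Psi(z))=F(\Psi(z))$. With $e=\Psi(x_0)$, continuity gives $F(-e)=F(e)=0$, that is, $-e\in\mathcal C$. Hence $\inf_T\langle Te,e\rangle\le-\|e\|^2$. We conclude from $\|Te+e\|^2\le2\|e\|^2+2\langle Te,e\rangle$. ∎

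### 3.3 Slow motions

Call a curve $e:I\to H$ **regular** if $\|e(t)-e(s)\|^2=o(|t-s|)$, uniformly on compact subintervals. Regularity is preserved by bounded linear maps, and by normalization where the curve does not vanish. The next lemma is the classical device of many projections at small angles, which goes back to von Neumann [11].

**Lemma 3.2.** *Let $N$ be a closed subspace. Let $(n_j)$ be a finite or countable family of regular curves of unit vectors in $N^\perp$, with $n_j(s)\perp n_{j'}(t)$ whenever $j\ne j'$. Let $N_t$ be the closed span of $N$ and the $n_j(t)$. Then the isometry $N_s\to N_t$ that fixes $N$ and sends each $n_j(s)$ to $n_j(t)$ is a pointwise limit of products of projections onto spaces $N_r$.*

**Proof.** Project successively along a uniform subdivision $(t_k)$ running from $s$ to $t$. The product fixes $N$. It sends $n_j(s)$ to $n_j(t)$ multiplied by
$$\prod_k\Big(1-\tfrac12\|n_j(t_{k+1})-n_j(t_k)\|^2\Big),$$
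and this factor tends to $1$. The products are contractions, so the convergence extends to all of $N_s$. ∎

**Lemma 3.3.** *Let $A\supset Y$, and let $e:I\to H_A^\perp$ be a regular curve on an open interval. Assume that its values at any three distinct parameters are independent. Assume also that, for all $s<t$, some element of $\mathcal S_Y$ fixes $H_A$ pointwise and acts on the span of $e(I)$ as the orthogonal projection onto $W(s,t)=\operatorname{span}(e(s),e(t))$.*

*Then, for each $s\in I$, the map that fixes $H_A$ and sends $e(s)$ to $-e(s)$ is $Y$-attainable.*

**Proof.** For $s<t$, orient $W(s,t)$ by the basis $(e(s),e(t))$, and let $\theta(s,t)\in(0,\pi)$ be the angle between these two vectors. Locate a unit vector of $W(s,t)$ by its angle $\alpha$ from $e(s)$.

By Lemma 3.2, moving $t$ with $s$ fixed gives an attainable isometry that keeps $\alpha$ constant. Moving $s$ with $t$ fixed gives one that keeps $\alpha-\theta(s,t)$ constant. Both fix $H_A$. For $s\le s'<t<t'$, the loop
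$$(s,t)\to(s,t')\to(s',t')\to(s',t)\to(s,t)$$
therefore rotates $W(s,t)$ by the angle
$$\theta(s',t')-\theta(s,t')+\theta(s,t)-\theta(s',t).$$
This angle is continuous in $s'$ and vanishes at $s'=s$. As $s'\uparrow t$ it tends to $\theta(s,t)+\theta(t,t')-\theta(s,t')$. The limit is positive, since the spherical triangle inequality is strict for independent vectors. So all small positive rotations are attainable, and hence so is the rotation by $\pi$. ∎

## 4 The density theorem

We can now state our main result.

**Theorem 4.1.** *Let $K$ be continuous and strict, with $E$ and $\mathcal P$ as in Section 2. Assume one of the following:*

* **(a)** *$d\ge3$;*
* **(b)** *$E$ is a connected open subset of $\mathbb R^2$, $K\in C^1(E\times E)$ and $\mathcal P\subset C^1(E)$;*
* **(c)** *$E=\mathbb R^2$ and $K$ is radial with a spectral density.*

*For a continuous linear operator $T$ on $\mathcal H_{K,\mathcal P}$, the following are equivalent:*

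1. *$Tp=p$ for all $p\in\mathcal P$, and $|Tf|\le|f|$ for all $f$.*
2. *There is a sequence $(T_k)$ of finite products of interpolation operators $S_X$ such that $T_kf\to Tf$ in $\mathcal H_{K,\mathcal P}$ for every $f$.*

The second property clearly implies the first. In Sections 4.1 to 4.3 we fix a pair $(Y,x_0)$ and prove that it is reversible, using the notation of Section 3.2. Section 4.4 completes the proof.

### 4.1 Continuously differentiable case

Under (b), $K^\Xi$ is $C^1$. Write $x_r=y+r(x-y)$. Locally uniformly,
$$\|\Phi(x)-\Phi(y)\|^2=\int_0^1\big(\nabla_1K^\Xi(x_r,x)-\nabla_1K^\Xi(x_r,y)\big)\cdot(x-y)\,dr=o(|x-y|).$$
Apply Lemma 3.3, with $A=Y$, to the restriction of $\Psi$ to a short segment through $x_0$ that avoids $Y$. This gives reversibility.

### 4.2 Radial case in the plane

Assume (c) and take $x_0$ as the origin. Let $\Sigma_t$ be the circle of radius $t$. List the functions $1,\cos\ell\theta,\sin\ell\theta$ as $\tau_0=1,\tau_1,\tau_2,\dots$ Let $\sigma_t^j$ be the measure $\tau_j(\theta)\,d\theta/2\pi$ on $\Sigma_t$, with $\sigma_0^0=\delta_0$.

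Let $A\supset Y$ be a finite union of circles $\Sigma_r$ with $r>0$. Let $R$ be their least radius, with $R=1$ if $A$ is empty. Set
$$e_j(t)=Q_A\int\Phi\,d\sigma_t^j.$$
Then $H_{A\cup\Sigma_t}$ is the closed span of $H_A$ and the $e_j(t)$.

**Lemma 4.1.**

1. *If $j\ne j'$, then $e_j(s)\perp e_{j'}(t)$.*
2. *For fixed $j$, the vectors $e_j(t)$, $0<t<R$, are linearly independent. For $j=0$ we may include $t=0$.*
3. *Each $e_j$ is regular on $(0,R)$.*

**Proof.** The space $H_A^\perp$ consists of the functions of $\mathcal H_{K,\mathcal P}$ that vanish on $A$, and $O(2)$ acts on it isometrically. Its reproducing kernel $\langle Q_A\Phi(x),Q_A\Phi(y)\rangle$ is therefore $O(2)$-invariant. This gives the first point.

By Definition 2.2, $H$ embeds isometrically in $L^2(\chi)$, and $\int\Phi\,d\nu$ corresponds to $\widehat{\nu^\Xi}$. If $\tau_j$ has frequency $\ell$, then
$$\widehat{\sigma_t^j}(\omega)=(-i)^\ell J_\ell(t|\omega|)\,\tau_j(\arg\omega).$$

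Suppose that $\nu=\sum_kc_k\sigma_{t_k}^j$, with $t_k<R$, satisfies $\int\Phi\,d\nu\in H_A$. Then $\widehat{\nu^\Xi}$ is a limit in $L^2(\chi)$ of transforms of measures carried by $A$. Project onto the angular harmonic $\tau_j$. The projected transforms lie in the finite-dimensional span of the $\widehat{\sigma_r^j}$ with $\Sigma_r\subset A$. Since $\Xi\subset A$, it follows that $\hat\nu$ agrees, on a set of positive measure, with the transform of a measure carried by $A$. Both transforms are entire, so $\nu$ is carried by $A$. Hence $\nu=0$, which proves the second point.

For the third, let $s,t$ lie in a compact subset of $(0,R)$. Put $\delta=|t-s|$ and $\mu=(\sigma_t^j-\sigma_s^j)^\Xi$. Since $\mu$ vanishes on $\mathcal P$, subtracting a Taylor polynomial from the exponential gives $|\hat\mu(\omega)|\le C\delta|\omega|^m$ for $|\omega|\le1$. For $|\omega|\ge1$, the bound $|J_\ell(r)|+|J_\ell'(r)|\le Cr^{-1/2}$ gives
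$$|\hat\mu(\omega)|^2\le C\delta\min\Big(\delta|\omega|,\frac1{\delta|\omega|}\Big)+C\delta^2.$$
By dominated convergence, $\int|\hat\mu|^2\chi=o(\delta)$. ∎

Lemma 3.3 applies to $e_0$, with the projections $\Pi_{A\cup\Sigma_s\cup\Sigma_t}$. Letting the radius tend to $0$, we obtain:

> $(*)$ For every such $A$, the reflection of $H_{A\cup\{0\}}$ in its hyperplane $H_A$ is $Y$-attainable.

Now fix $A$ and $t_1\in(0,R)$. For $0<t<R$, put
$$N_t=H_{A\cup\Sigma_t\cup\{0\}},\qquad W_t=\operatorname{span}(e_0(0),e_0(t)).$$
Applied to $A\cup\Sigma_t$, $(*)$ gives an attainable reflection $Z_t$ of $N_t$. It is the identity on $N_t\ominus W_t$, and its mirror in $W_t$ is $\mathbb Re_0(t)$.

Next use Lemma 3.2 with $N=H_{A\cup\{0\}}$. The curves are the normalized $e_j(t)$ for $j\ne0$, and the normalized component of $e_0(t)$ orthogonal to $e_0(0)$. We get isometries $U_t:N_{t_1}\to N_t$ that fix $e_0(0)$ and send $W_{t_1}$ onto $W_t$. They and their inverses are attainable.

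Thus $U_t^{-1}Z_tU_t$ is an attainable reflection along a vector of $W=W_{t_1}$. The angle between its mirror in $W$ and $e_0(0)$ equals the angle between $e_0(t)$ and $e_0(0)$. This angle is positive, continuous in $t$, and tends to $0$ with $t$. Products of these reflections therefore give every rotation of $W$, extended by the identity on $N_{t_1}\ominus W$.

By Proposition 3.2, $F$ is invariant under these rotations on $N_{t_1}\cap\widetilde H$. Differentiating, we see that for $f$ in this space the orthogonal projections of $f$ and $Gf$ onto $W$ are collinear.

Take $z'\in\Sigma_{t_1}$. The projection onto $W$ sends $\Psi(0)$ to $e_0(0)$ and $\Psi(z')$ to $e_0(t_1)$. It is therefore injective on the plane $\widetilde H_{\{0,z'\}}$. Since $G$ preserves this plane, it preserves each of its lines. By Proposition 3.2, $(Y,x_0)$ is reversible.

### 4.3 Continuous case in dimension at least three

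Assume (a). Let $\mathcal Q\subset E\setminus Y$ be a homeomorphic copy of $[0,1]^3$, lying in an arbitrarily small neighbourhood of $x_0$ on which $\langle\Psi(\cdot),\Psi(x_0)\rangle>0$. By Proposition 3.2 it suffices to find distinct $z,z'\in\mathcal Q$ such that $G$ preserves every line of $\widetilde H_{\{z,z'\}}$.

We will differentiate the relations $G(\widetilde H_A)\subset\widetilde H_A$ along a three-parameter family of sets $A$. This produces additional subspaces preserved by $G$, from which we extract the required lines.

#### 4.3.1 Coordinates and plane integrals

For $y\notin Y$, define on $\mathcal Q$
$$g_y(x)=\frac{\langle\Psi(x),\Psi(y)\rangle}{\langle\Psi(x),\Psi(x_0)\rangle}.$$
These continuous functions separate points, because two vectors $\Psi(x),\Psi(x')$ with $x\ne x'$ are never proportional. The next lemma is a weak form of Nöbeling's projection theorem [12].

**Lemma 4.2.** *There are $y_1,y_2,y_3$ such that the image $D$ of $\mathcal Q$ under $g=(g_{y_1},g_{y_2},g_{y_3})$ has positive Lebesgue measure in $\mathbb R^3$.*

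**Proof.** By compactness there are $\eta>0$ and finitely many of these functions, say $g^1,\dots,g^r$, with $\max_i|g^i(x)-g^i(x')|\ge\eta$ whenever $x$ and $x'$ lie on opposite faces of $\mathcal Q$. Choose independent uniform numbers $\theta_{li}\in[0,\eta]$, and for $l=1,2,3$ put
$$O_l=\{x\in\mathcal Q:\ g^i(x)\notin\theta_{li}+\eta\mathbb Z\ \text{ for all }i\}.$$
If a point lies in none of these three sets, then some image $(g^i,g^j,g^k)(\mathcal Q)$ meets $(\theta_{1i},\theta_{2j},\theta_{3k})+\eta\mathbb Z^3$. If all these images were null sets, this event would have probability zero. The $O_l$ would then cover $\mathcal Q$ for some choice of the $\theta_{li}$.

Each $O_l$ is a finite disjoint union of open sets, none of which meets two opposite faces. We would obtain a finite open cover of the cube by such sets in which each point is covered at most three times. Lebesgue's covering theorem [8] says that some point must be covered four times. ∎

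Put $y_0=x_0$. Let $s:D\to\mathcal Q$ be a Borel right inverse of $g$, for instance the lexicographically first point of each fibre. Define
$$\varphi(q)=\frac{\Psi(s(q))}{\langle\Psi(s(q)),\Psi(y_0)\rangle}\quad(q\in D),\qquad\varphi(q)=0\quad(q\notin D).$$
This Borel map from $\mathbb R^3$ to $\widetilde H$ is bounded and compactly supported. On $D$ it satisfies $\langle\varphi(q),\Psi(y_0)\rangle=1$ and $\langle\varphi(q),\Psi(y_i)\rangle=q_i$ for $i=1,2,3$.

Let $\mathbb A\simeq\mathbb R^3$ be the space of affine functions $a(p)=a_0+a_1p_1+a_2p_2$ on $\mathbb R^2$. For $a\in\mathbb A$ and a polynomial $\rho$, set
$$u_\rho(a)=\int_{\mathbb R^2}\rho(p)\,\varphi(p,a(p))\,dp,\qquad k_a=\sum_{i=0}^2a_i\Psi(y_i),\qquad n_a=\Psi(y_3)-k_a.$$
Let $M_a$ be the closed span of the $u_\rho(a)$. By construction $n_a\perp M_a$.

If $w\perp M_a$, then the compactly supported function $p\mapsto\langle w,\varphi(p,a(p))\rangle$ has all its moments equal to zero, so it vanishes almost everywhere. By separability, $\varphi(p,a(p))\in M_a$ for almost every $p$. It follows that $M_a=\widetilde H_A$ for $A=\{x:\Psi(x)\in M_a\}$. Proposition 3.2 then gives
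$$G\ \text{ preserves }M_a\text{ and each space }M_a+\mathbb R\Psi(y_i). \tag{4.1}$$

We write $\partial_\psi$ for the derivative on $\mathbb A$ in the direction $\psi\in\mathbb A$, and $\partial_j=\partial/\partial a_j$. The next lemma is the classical smoothing property of plane integrals (see for instance [7]), for Hilbert-valued functions.

**Lemma 4.3.** *We have $u_\rho\in W^{1,2}_{\rm loc}(\mathbb A;\widetilde H)$, and*
$$\partial_\psi u_\rho=\partial_0u_{\psi\rho}. \tag{4.2}$$

**Proof.** The Fourier transform of $u_\rho$ in the variable $a_0$, at frequency $\tau$, is $\widehat{\rho\varphi}(-\tau a_1,-\tau a_2,\tau)$. The Jacobian of $(a_1,a_2,\tau)\mapsto(-\tau a_1,-\tau a_2,\tau)$ is $\tau^2$. Hence
$$\int\tau^2\,\|\widehat{\rho\varphi}(-\tau a_1,-\tau a_2,\tau)\|^2\,da_1\,da_2\,d\tau=\|\widehat{\rho\varphi}\|_{L^2}^2<\infty.$$
By Plancherel's theorem, $\partial_0u_\rho\in L^2$.

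For fixed $p$, the function $a\mapsto\varphi(p,a(p))$ depends only on $a(p)$. It is therefore annihilated by $\partial_\psi-\psi(p)\partial_0$ in the sense of distributions. Integrating against $\rho$ gives (4.2), and with it the square integrability of the other derivatives. ∎

#### 4.3.2 Differentiating the invariance

Let $D_a=\{p:(p,a(p))\in D\}$. By Fubini's theorem there is an open ball $\mathbb A_0\subset\mathbb A$ in which the set of $a$ with $|D_a|>0$ has positive measure. Define
$$\mathcal V=\{u\in W^{1,2}(\mathbb A_0;\widetilde H):\ u(a)\in M_a\text{ a.e.}\}.$$
This space contains the $u_\rho$ and is stable under multiplication by the coordinates $a_j$. It is also stable under $u\mapsto Gu:=G\circ u$. This follows from (4.1), the Lipschitz property of $G$, and the characterization of $W^{1,2}$ by difference quotients.

Differentiating $\langle u(a),n_a\rangle=0$ gives, for $u\in\mathcal V$,
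$$\langle\partial_\psi u(a),n_a\rangle=\langle u(a),k_\psi\rangle\quad\text{a.e.} \tag{4.3}$$

**Lemma 4.4.** *Let $u,w\in\mathcal V$, $i\in\{0,1,2,3\}$ and $v=\Psi(y_i)-w$. Let $P_{a,i}$ be the orthogonal projection onto $M_a+\mathbb R\Psi(y_i)$. For almost every $a$ and every $\psi$,*
$$|\langle\partial_\psi(Gu)(a),v(a)\rangle|\le\|v(a)\|\,\|P_{a,i}\,\partial_\psi u(a)\|. \tag{4.4}$$

**Proof.** For $\varepsilon>0$ set
$$\Theta_\varepsilon=\frac{F(u+\varepsilon v)-F(u)}\varepsilon,\qquad r_\varepsilon=\frac{G(u+\varepsilon v)-Gu}\varepsilon.$$
Since $|\Theta_\varepsilon-\langle Gu,v\rangle|\le\varepsilon\|v\|^2/2$, we have $\Theta_\varepsilon\to\langle Gu,v\rangle$ in $L^1$. The chain rule gives
$$\partial_\psi\Theta_\varepsilon=\langle r_\varepsilon,\partial_\psi u\rangle+\langle G(u+\varepsilon v),\partial_\psi v\rangle.$$

Almost everywhere, $r_\varepsilon(a)\in M_a+\mathbb R\Psi(y_i)$ by (4.1), and $\|r_\varepsilon(a)\|\le\|v(a)\|$. These two conditions define a bounded, closed, convex subset of $L^2(\mathbb A_0;\widetilde H)$. Along some sequence $\varepsilon\to0$, $r_\varepsilon$ therefore converges weakly to a function $r$ that satisfies both conditions. In the limit,
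$$\partial_\psi\langle Gu,v\rangle=\langle r,\partial_\psi u\rangle+\langle Gu,\partial_\psi v\rangle.$$
Comparing with the product rule gives $\langle\partial_\psi(Gu),v\rangle=\langle r,\partial_\psi u\rangle$ almost everywhere. Both sides are linear in $\psi$, so a single exceptional set suffices. Inequality (4.4) follows. ∎

Let $\mathcal D$ be the smallest $\mathbb Q$-subspace of $\mathcal V$ that contains the $u_\rho$ for monomials $\rho$ and is stable under $G$ and under multiplication by the $a_j$. It is countable. Choose representatives of its elements and of their partial derivatives.

Outside a single null set, the following hold for all elements of $\mathcal D$ at once: the relation $u(a)\in M_a$, the identity $(Gu)(a)=G(u(a))$, the sum and product rules, and (4.2)–(4.4). **Fix $a^*$ outside this null set with $|D_{a^*}|>0$.** For real polynomials $\rho$, define the derivatives of $u_\rho$ at $a^*$ by linearity.

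Write $M=M_{a^*}$, and let $P_M$ be the projection onto it. For $0\le i\le3$ put $e_i=\Psi(y_i)-P_M\Psi(y_i)$. Since $n_{a^*}\perp M$,
$$n_{a^*}=\sum_{i=0}^3c_ie_i,\qquad c=(-a^*_0,-a^*_1,-a^*_2,1).$$

Let $\mathcal B$ be the twelve-dimensional space of quadruples $\beta=(\beta_0,\dots,\beta_3)$ of linear forms on $\mathbb A$. For $u\in\mathcal D$, define $Bu\in\mathcal B$ by
$$(Bu)_i(\psi)=\langle\partial_\psi u(a^*),e_i\rangle.$$
The value $u(a^*)$ need not determine $Bu$. We therefore work with the closed linear relation
$$\mathcal R=\overline{\{(u(a^*),Bu):u\in\mathcal D\}}\subset M\times\mathcal B.$$
The subspace $\mathcal R+(\{0\}\times\mathcal B)$ is dense in $M\times\mathcal B$, and it is closed because $\mathcal B$ is finite-dimensional. So every $f\in M$ is the first component of an element of $\mathcal R$.

**Lemma 4.5.** *If $(f,\beta)\in\mathcal R$, there is $\beta'$ with $(Gf,\beta')\in\mathcal R$ and $|\beta'_i(\psi)|\le|\beta_i(\psi)|$ for all $i$ and $\psi$.*

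**Proof.** In (4.4), let $w\in\mathcal D$ vary so that $w(a^*)\to P_M\Psi(y_i)$. For every $u\in\mathcal D$ we obtain
$$|(B(Gu))_i(\psi)|\le|(Bu)_i(\psi)|+\|e_i\|\,\|P_M\partial_\psi u(a^*)\|. \tag{4.5}$$

Choose $u_k\in\mathcal D$ with $(u_k(a^*),Bu_k)\to(f,\beta)$. We may also assume that $P_M\partial_ju_k(a^*)\to0$ for $j=0,1,2$. To arrange this, replace $u_k$ by $u_k-\sum_j(a_j-t_j)w_j$. Here we first choose $w_j\in\mathcal D$ with $w_j(a^*)$ close to $P_M\partial_ju_k(a^*)$, and then choose rationals $t_j$ close to $a_j^*$. Because $w_j(a^*)\perp e_i$, the change in $(u_k(a^*),Bu_k)$ is as small as we wish.

By (4.5) the sequence $B(Gu_k)$ is bounded. Any of its limit points is a suitable $\beta'$. ∎

#### 4.3.3 New invariant hyperplanes

Identify the dual of $\mathcal B$ with $\mathbb A^4$ through $\zeta\cdot\beta=\sum_i\beta_i(\zeta_i)$. Thus $\zeta$ is an affine map from $\mathbb R^2$ to $\mathbb R^4$. Put
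$$\mathcal N=\{\beta:(0,\beta)\in\mathcal R\},$$
and let $\mathcal Z\subset\mathbb A^4$ be its annihilator. By the closed graph theorem, each $\zeta\in\mathcal Z$ determines a unique $b_\zeta\in M$, linear in $\zeta$, such that
$$\zeta\cdot\beta=\langle f,b_\zeta\rangle\qquad\text{for all }(f,\beta)\in\mathcal R. \tag{4.6}$$

For $\gamma\in\mathbb R^4$ and $\psi\in\mathbb A$, write $\gamma\psi=(\gamma_i\psi)_i\in\mathbb A^4$. For $J\subset\{0,1,2,3\}$, set
$$\mathcal L_J(\psi)=\{\gamma\in\mathbb R^4:\ \operatorname{supp}\gamma\subset J,\ \gamma\psi\in\mathcal Z\}.$$
We omit $J$ when it is the whole index set. By (4.3), for every $\psi$,
$$c\in\mathcal L(\psi),\qquad b_{c\psi}=P_Mk_\psi. \tag{4.7}$$

**Lemma 4.6.** *If $\mathcal L_J(\psi)=\mathbb R\gamma$, then $G$ preserves $M\cap b_{\gamma\psi}^\perp$.*

**Proof.** The image of $\mathcal N$ under $\beta\mapsto(\beta_i(\psi))_{i\in J}$ has annihilator $\mathcal L_J(\psi)$. It is therefore the orthogonal complement of $\gamma$ in $\mathbb R^J$.

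Let $f\in M\cap b_{\gamma\psi}^\perp$, and choose $(f,\beta)\in\mathcal R$. By (4.6), $(\beta_i(\psi))_{i\in J}$ is orthogonal to $\gamma$. After subtracting an element of $\mathcal N$ from $\beta$, we have $\beta_i(\psi)=0$ for all $i\in J$. The element $\beta'$ given by Lemma 4.5 has the same property. By (4.6) again, $\langle Gf,b_{\gamma\psi}\rangle=0$. ∎

Write $\varphi_p=\varphi(p,a^*(p))$. The next lemma shows that $\langle b_\zeta,\varphi_p\rangle$ depends on $\zeta$ only through its value at $p$.

**Lemma 4.7.** *For almost every $p\in D_{a^*}$ there is $\lambda(p)\in\mathbb R^4$ such that*
$$\langle b_\zeta,\varphi_p\rangle=\zeta(p)\cdot\lambda(p)\quad\text{for all }\zeta\in\mathcal Z,\qquad c\cdot\lambda(p)=1.$$

**Proof.** Let $\zeta^1,\dots,\zeta^r$ be a basis of $\mathcal Z$. Suppose that polynomials $q_1,\dots,q_r$ satisfy $\sum_lq_l\zeta^l\equiv0$. For every polynomial $\rho$, (4.6) and (4.2) give
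$$\int\rho(p)\sum_lq_l(p)\langle b_{\zeta^l},\varphi_p\rangle\,dp=\sum_{l,i}\big\langle\partial_{\zeta^l_i}u_{\rho q_l}(a^*),e_i\big\rangle=\sum_i\big\langle\partial_0u_{\rho\sum_lq_l\zeta^l_i}(a^*),e_i\big\rangle=0.$$
Hence $\sum_lq_l(p)\langle b_{\zeta^l},\varphi_p\rangle=0$ for almost every $p$.

Consider the $4\times r$ polynomial matrix with columns $\zeta^l(p)$. Choose a minor of maximal size that is not identically zero. By Cramer's rule, finitely many polynomial relations $(q_l)$ span the kernel of this matrix at every $p$ where the minor does not vanish. So, for almost every $p$, the vector $(\langle b_{\zeta^l},\varphi_p\rangle)_l$ is orthogonal to the kernel. It then lies in the row space, which gives $\lambda(p)$.

Finally, (4.7) with $\psi=1$ gives $c\cdot\lambda(p)=\langle\Psi(y_0),\varphi_p\rangle=1$ for almost every $p\in D_{a^*}$. ∎

#### 4.3.4 Conclusion of case (a)

Let $D'\subset D_{a^*}$ be a measurable set of positive area on which Lemma 4.7 holds and $\varphi_p\in M$.

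Each $\mathcal L_J(\psi)$ is the kernel of a matrix depending linearly on $\psi$. There is therefore an open set of full measure in $\mathbb A$ on which all these spaces have constant dimension and vary continuously. By Fubini's theorem we can choose in this set a nonconstant $\psi^*$ whose zero line contains infinitely many points of $D'$.

A subspace of $\mathbb R^4$ is spanned by its nonzero vectors of minimal support, and there are finitely many of these up to scaling. We know that $c\in\mathcal L(\psi^*)$ and that $c\cdot\lambda(p)=1$ on $D'$. So there are a vector $\gamma\in\mathcal L(\psi^*)$ of minimal support $J$ and two distinct points $p,p'\in D'$ with
$$\psi^*(p)=\psi^*(p')=0,\qquad\gamma\cdot\lambda(p)\ne0,\qquad\gamma\cdot\lambda(p')\ne0.$$
By minimality, $\mathcal L_J(\psi^*)=\mathbb R\gamma$.

Let $z=s(p,a^*(p))$ and $z'=s(p',a^*(p'))$. These are distinct points of $\mathcal Q$, and
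$$W=\widetilde H_{\{z,z'\}}=\operatorname{span}(\varphi_p,\varphi_{p'})\subset M.$$

Take any $\psi\in\mathbb A$ with $(\psi(p),\psi(p'))\ne(0,0)$. For small $\varepsilon\ne0$ we have $\mathcal L_J(\psi^*+\varepsilon\psi)=\mathbb R\gamma_\varepsilon$, where $\gamma_\varepsilon\to\gamma$. Let $b=b_{\gamma_\varepsilon(\psi^*+\varepsilon\psi)}$. By Lemma 4.7,
$$\langle b,\varphi_p\rangle=\varepsilon\,\psi(p)\,\gamma_\varepsilon\cdot\lambda(p),\qquad\langle b,\varphi_{p'}\rangle=\varepsilon\,\psi(p')\,\gamma_\varepsilon\cdot\lambda(p').$$
The map $G$ preserves $W$, and by Lemma 4.6 it preserves $M\cap b^\perp$. It therefore preserves the line $W\cap b^\perp$. Letting $\varepsilon\to0$, we find that $G$ preserves the line spanned by
$$\psi(p')\,(\gamma\cdot\lambda(p'))\,\varphi_p-\psi(p)\,(\gamma\cdot\lambda(p))\,\varphi_{p'}.$$
The values $\psi(p)$ and $\psi(p')$ can be prescribed freely, so every line of $W$ is obtained. By Proposition 3.2, $(Y,x_0)$ is reversible.

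### 4.4 The null space

In all three cases, Proposition 3.1 applies to every minimal design $\Xi$. Let $\mathcal T$ be the set of operators that have the second property in Theorem 4.1. Pointwise convergent sequences of operators are bounded, so $\mathcal T$ is a semigroup. By (2.1) it contains
$$\widetilde L=\pi^\Xi+L(\mathrm{Id}-\pi^\Xi)$$
for every contraction $L$ of $H$. In particular it contains $2\pi^\Xi-\mathrm{Id}$, for every $\Xi$.

For $v\in H$, let $\Lambda_{j,v}f=f+\langle f,v\rangle h_j$. Form $\Xi'$ from $\Xi$ by replacing $\xi_j$ with a nearby point $x\notin\Xi$ at which $h_j(x)\ne0$. Then
$$(2\pi^\Xi-\mathrm{Id})(2\pi^{\Xi'}-\mathrm{Id})=\mathrm{Id}+2(\pi^{\Xi'}-\pi^\Xi)=\Lambda_{j,v},\qquad v=\frac{2\Phi(x)}{h_j(x)}\ne0.$$
Conjugating by $\widetilde U$, with $U$ orthogonal, shows that $\Lambda_{j,v'}\in\mathcal T$ whenever $\|v'\|=\|v\|$. Every vector of $H$ is a finite sum of such vectors, and $\Lambda_{j,v'}\Lambda_{j,v''}=\Lambda_{j,v'+v''}$. Hence $\Lambda_{j,w}\in\mathcal T$ for all $w\in H$.

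Finally, let $T$ have the first property in Theorem 4.1. For $p\in\mathcal P$ and $f\in H$ we can write
$$T(p+f)=p+\sum_j\langle f,w_j\rangle h_j+Lf,$$
where $w_j\in H$ and $L$ is a contraction of $H$. Thus $T=\widetilde L\prod_j\Lambda_{j,w_j}\in\mathcal T$. This proves Theorem 4.1. ∎

## 5 Interpolation in R.K.S.H.S

In this section and the next, the hypotheses of Theorem 4.1 are in force.

### 5.1 Preserved constraints

**Corollary 5.1.** *Let $\mathcal A\subset\mathcal H_{K,\mathcal P}$ be closed. Then $S_X\mathcal A\subset\mathcal A$ for every design $X$ if and only if $\mathcal A\subset\mathcal P$ or $\mathcal A=\{f:|f|\le r\}$ for some $r\in(0,\infty]$.*

**Proof.** The sets listed are invariant. Conversely, suppose that $\mathcal A$ is invariant and contains some $f\notin\mathcal P$. Every $g$ with $|g|\le|f|$ has the form $Tf$ with $T$ as in Theorem 4.1, so $g\in\mathcal A$. Since $\mathcal A$ is closed, it is the ball of radius $\sup_{f\in\mathcal A}|f|$. ∎

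No convexity is assumed. A sign condition, a pointwise bound, a monotonicity condition or a Lipschitz bound each defines a closed set. Such a constraint is violated by some interpolant unless it selects only elements of $\mathcal P$, or a whole ball.

### 5.2 Uniqueness of the variational principle

**Corollary 5.2.** *Let $\mathscr B\supset\mathcal P+\mathcal F_{K,\mathcal P}$ be a vector space of functions on $E$, with a semi-norm $N$ whose null space is $\mathcal P$. Assume that kernel interpolants are minimal for $N$, that is, $N(S_Xf)\le N(f)$ for all $f\in\mathscr B$ and all designs $X$. Then there is $c>0$ such that:*

1. *$N=c|\cdot|$ on $\mathcal P+\mathcal F_{K,\mathcal P}$;*
2. *$\mathscr B\subset\mathcal H_{K,\mathcal P}$, and $c|f|\le N(f)$ on $\mathscr B$.*

*If moreover $\mathscr B/\mathcal P$ is complete and $\mathcal P+\mathcal F_{K,\mathcal P}$ is dense in $\mathscr B$, then $\mathscr B=\mathcal H_{K,\mathcal P}$ and $N=c|\cdot|$.*

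**Proof.** On $\mathcal H_{K,\mathcal P}$ put $\Omega(f)=\sup_XN(S_Xf)$. This function is homogeneous and lower semicontinuous, and it equals $N$ on $\mathcal P+\mathcal F_{K,\mathcal P}$. It also satisfies $\Omega(S_Xf)=N(S_Xf)\le\Omega(f)$. By Corollary 5.1, $\{\Omega\le1\}$ is a ball of finite positive radius. Hence $\Omega=c|\cdot|$, which proves the first point.

Let $f\in\mathscr B$, and let $\mu\in\mathcal M_{\mathcal P}$ be carried by a design $X$. Then
$$|\mu(f)|=|\mu(S_Xf)|\le c^{-1}N(f)\Big(\iint K\,d\mu\,d\mu\Big)^{1/2}.$$
The Riesz representation theorem gives the second point.

Under the last assumptions, the equality $N=c|\cdot|$ extends to $\mathscr B$ by density. Then $\mathscr B/\mathcal P$ is both closed and dense in $\mathcal H_{K,\mathcal P}/\mathcal P$. ∎

## 6 Regularized regression in R.K.S.H.S

Let $q\ge1$. For $\mathbf f=(f_1,\dots,f_q)\in\mathcal H_{K,\mathcal P}^q$, write $\operatorname{Gram}(\mathbf f)=(\langle f_i,f_j\rangle)_{i,j}$. Given a design $X=\{x_1,\dots,x_N\}$, data $\mathbf y_k\in\mathbb R^q$ and $\lambda>0$, consider
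$$\min_{\mathbf f\in\mathcal H_{K,\mathcal P}^q}\ \sum_{k=1}^N\|\mathbf y_k-\mathbf f(x_k)\|^2+\lambda\,\Omega(\mathbf f). \tag{6.1}$$

**Theorem 6.1.** *Assume the hypotheses of Theorem 4.1. Let $\Omega:\mathcal H_{K,\mathcal P}^q\to[0,\infty]$ be lower semicontinuous and invariant under addition of elements of $\mathcal P^q$. The following are equivalent:*

1. *For all designs, all data and all $\lambda>0$, problem (6.1) has a solution in $(\mathcal P+\mathcal F_{K,\mathcal P}(X))^q$.*
2. *$\Omega(\mathbf f)=h(\operatorname{Gram}(\mathbf f))$, where $h$ is nondecreasing for the order of positive semidefinite matrices.*

*In particular, for $q=1$ the admissible penalties of this kind are the nondecreasing functions of the semi-norm.*

**Proof.** Assume the first property. We begin, as in [2, 5], by letting $\lambda$ tend to zero. Let $\Omega(\mathbf f)<\infty$, take $\mathbf y_k=\mathbf f(x_k)$, and let $\mathbf f_\lambda$ be a solution of the stated form. Then
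$$\sum_k\|\mathbf f(x_k)-\mathbf f_\lambda(x_k)\|^2+\lambda\,\Omega(\mathbf f_\lambda)\le\lambda\,\Omega(\mathbf f).$$
Hence $\Omega(\mathbf f_\lambda)\le\Omega(\mathbf f)$, and $\mathbf f_\lambda\to S_X\mathbf f$ as $\lambda\to0$, where $S_X$ acts on each component. By lower semicontinuity, $\Omega(S_X\mathbf f)\le\Omega(\mathbf f)$.

Iterating this inequality and passing to the limit gives $\Omega(T\mathbf f)\le\Omega(\mathbf f)$ for every operator $T$ in Theorem 4.1. Suppose that $\operatorname{Gram}(\mathbf g)\le\operatorname{Gram}(\mathbf f)$. Modulo $\mathcal P$, the assignment $f_i\mapsto g_i$ defines a contraction on the span of the $f_i$, which we extend by zero on the orthogonal complement. Therefore $\Omega(\mathbf g)\le\Omega(\mathbf f)$. This is the second property.

Conversely, assume the second property. Since $\operatorname{Gram}(S_X\mathbf f)\le\operatorname{Gram}(\mathbf f)$, the minimization may be restricted to $(\mathcal P+\mathcal F_{K,\mathcal P}(X))^q$. On this finite-dimensional space the objective is lower semicontinuous and coercive, so it attains its minimum. ∎

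## 7 Discussion

Auffray and Barbillon showed that the R.K.S.H.S is sufficient to account for kernel interpolation and for the representer theorem. Under the hypotheses of Theorem 4.1 it is also necessary, in the precise senses of Corollary 5.2 and Theorem 6.1. Both facts come from the density of products of interpolation operators among all the contractions that fix $\mathcal P$.

Some restriction on the dimension is needed. The kernel $-|x-y|$ on $\mathbb R$, with $\mathcal P$ the constants, is radial with a spectral density, and its interpolants preserve the cone of nondecreasing functions. Some nondegeneracy is needed as well, since the kernel $-|x_1-y_1|$, which is not strict, reproduces this example in every $\mathbb R^d$.

Two questions remain open. The first is whether Theorem 4.1 holds for every continuous strict kernel on a surface. Integration over lines gains only half a derivative, whereas Lemma 4.4 uses a full one. The second is quantitative: our proof gives no bound on the number or the size of the designs needed to approximate a given contraction.
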